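\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{def1}{Definition}
\newtheorem{cor1}{Corollary}

\title{A Short Stability Proof for Switched Systems with Sequence-based Average Dwell Times Above Their Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Zhang, Zhang and Su stated four stability theorems for switched systems with sequence-based average dwell time, two in continuous time and two in discrete time. The theorems assume Lyapunov functions that decay exponentially in each mode and grow by bounded factors at switches. This note treats all four at once by multiplying two inequalities. It obtains global uniform asymptotic stability when the dwell times exceed their thresholds, and global uniform stability when equality is allowed. The original statements claim asymptotic stability under equality as well, and a planar example shows that this is false. The claim is proved when the sequences attaining equality contain no cycle.
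\end{abstract}

\section{Introduction}

Switching among stable subsystems can cause instability, and dwell time conditions prevent this by limiting the rate of switching \cite{liberzon}. In 1999, paper \cite{hespanha} introduced the average dwell time (ADT). In 2012, paper \cite{zhao} gave each mode a separate ADT. In 2013, paper \cite{kundu} studied Lyapunov functions whose growth at a switch depends on both modes involved. In 2018, paper \cite{zheng} attached an ADT to each ordered pair of modes, in two ways: the sequence-based average subsequence dwell time (SBASDT) and the sequence-based average preceding dwell time (SBAPDT). Closely related conditions are known as edge-dependent ADT \cite{yang,kivilcim}.

The proofs known to us follow two routes. The first unrolls the Lyapunov inequalities over all past switches and then regroups the terms by mode or by pair of modes \cite{zhao,kundu,zheng}. The second modifies the Lyapunov function so that it does not grow at switches. This is done with a bounded auxiliary clock in \cite{lnt,myl}, and with a time-varying construction for mode-dependent ADT in \cite{ahmed}.

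We borrow from the second route the idea of weighting the Lyapunov function. The simplification is that the weight needs no upper bound. It can therefore be read directly from the dwell time inequality, and neither a regrouping nor a clock is required.

Under the Lyapunov hypotheses of \cite{zheng}, this note gives the following results.
1) One short argument proves the main theorem of \cite{zheng} (Theorem 1 there) and its three companions, for dwell times strictly above the thresholds.
2) Those theorems are printed with non-strict inequalities, and in that form all four are false. Uniform stability remains true, and so does asymptotic stability if the sequences attaining equality contain no cycle.
3) This cycle condition cannot be weakened in continuous time, provided that the chatter bounds are at least one and the jump factors satisfy a triangle inequality.

Section II fixes the setting, Section III contains the proofs, and Section IV gives the planar example.

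\textit{Notation:} The set of modes is $\mathcal S=\{1,\dots,s\}$, $s\ge2$. Time $t\ge0$ is real or integer. In continuous time, a switching signal $\sigma$ is right-continuous and has finitely many switches in each bounded interval. In discrete time, $\sigma(t^-)$ means $\sigma(t-1)$. In both cases $\sigma(0^-)=\sigma(0)$. The \emph{sequence} $p|q$, $p\ne q$, occurs at $t$ if $\sigma(t^-)=q$ and $\sigma(t)=p$. The letter $e$ always denotes a sequence. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

\section{PRELIMINARIES}

Consider the switched system
\begin{equation}\label{sys}
\dot x(t)=f_{\sigma(t)}(x(t))\quad\text{or}\quad x(t+1)=f_{\sigma(t)}(x(t)).
\end{equation}

\begin{def1}
System (\ref{sys}) is globally uniformly asymptotically stable (GUAS) over a class of signals if there is $\beta\in\mathcal{KL}$ such that $\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)$ for all signals in the class, all solutions and all $t\ge t_0\ge0$. It is globally uniformly exponentially stable (GUES) if one can take $\beta(r,t)=Mr\exp\{-\delta t\}$ with $\delta>0$. It is globally uniformly stable if the bound holds with a $\mathcal K_\infty$ function of $\|x(t_0)\|$ alone.
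\end{def1}

A \emph{stay} is a maximal interval $[a,b)$ on which $\sigma$ is constant. The two notions of \cite{zheng} differ only in the sequence to which a stay is credited.

\begin{def1}\cite{zheng}\label{def-adt}
For SBASDT, credit each stay to the sequence that begins it, if there is one, and put $m(p|q)=p$. For SBAPDT, credit it to the sequence that ends it, if there is one, and put $m(p|q)=q$. Let $N_e(t,t_0)$ count the occurrences of $e$ in $[t_0,t)$, and let $T_e(t,t_0)$ be the time in $[t_0,t)$ spent in stays credited to $e$. Given dwell times $\tau_e>0$ and chatter bounds $N_{0e}\ge0$, a signal is \emph{admissible} if
\begin{equation}\label{adt}
N_e(t,t_0)\le N_{0e}+\frac{T_e(t,t_0)}{\tau_e}
\end{equation}
for all $e$ and all $t\ge t_0\ge0$.
\end{def1}

In either case a stay is credited to at most one sequence $e$, and its mode is then $m(e)$.

\begin{rmk}\label{rmk-conv}
In its treatment of SBAPDT, paper \cite{zheng} leaves the unfinished last stay out of $T_e$. This can only make (\ref{adt}) more restrictive, so the stability results below cover that convention too. The counterexamples are admissible under both conventions.
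\end{rmk}

The Lyapunov hypotheses are those of \cite{zheng}. There are $\mathcal C^1$ functions $V_p$ and functions $k_1,k_2\in\mathcal K_\infty$ with
\begin{equation}\label{bounds}
k_1(\|x\|)\le V_p(x)\le k_2(\|x\|),\qquad p\in\mathcal S.
\end{equation}
(Mode-dependent bounds reduce to these by taking their minimum and maximum.) While mode $p$ is active,
\begin{equation}\label{flow}
\begin{aligned}
\dot V_p(x(t))&\le-\lambda_pV_p(x(t)),\quad\text{or}\\
V_p(x(t+1))&\le(1-\lambda_p)V_p(x(t)),
\end{aligned}
\end{equation}
where $\lambda_p>0$, and also $\lambda_p<1$ in discrete time. Whenever $p|q$ occurs at $t$,
\begin{equation}\label{jump}
V_p(x(t))\le\mu_{p|q}V_q(x(t)),
\end{equation}
where $\mu_{p|q}>1$. We set $\mu_{p|p}=1$.

Put $\rho_p=\lambda_p$ in continuous time and $\rho_p=-\ln(1-\lambda_p)$ in discrete time. By (\ref{flow}), a time $d$ in mode $p$ multiplies $V_p$ by at most $\exp\{-\rho_pd\}$. The thresholds in Theorems 1--4 of \cite{zheng} all take the form
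\[
\tau_e^*=\ln\mu_e/\rho_{m(e)}.
\]

\section{MAIN RESULTS}

The first subsection gives the complete proof of the stability theorem. The second examines equality in the dwell time condition, and the third specializes to linear systems.

\subsection{Stability under Sequence-based Average Dwell Time}

\begin{thm}(Continuous-time and Discrete-time Situations)\label{main}
Let system (\ref{sys}) satisfy (\ref{bounds})--(\ref{jump}). For either SBASDT or SBAPDT, put
\[
\gamma=\min_e\Big\{\rho_{m(e)}-\frac{\ln\mu_e}{\tau_e}\Big\},\qquad C=\prod_e\mu_e^{N_{0e}}.
\]
Then, for every admissible signal, every solution and all $t\ge t_0$,
\begin{equation}\label{est}
k_1(\|x(t)\|)\le C\exp\{-\gamma(t-t_0)\}\,k_2(\|x(t_0)\|).
\end{equation}
Hence, over the admissible signals, the system is GUAS if $\tau_e>\tau_e^*$ for all $e$, and globally uniformly stable if $\tau_e\ge\tau_e^*$ for all $e$.
\end{thm}

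\begin{IEEEproof}
Define the weight
\[
w(t)=\exp\{\gamma(t-t_0)\}\prod_e\mu_e^{\,T_e(t,t_0)/\tau_e-N_e(t,t_0)}.
\]
Suppose that $\sigma=p$ on $[a,b)$, where $t_0\le a<b$, and let $q=\sigma(a^-)$. Then
\begin{align}
V_p(x(b))&\le\mu_{p|q}\exp\{-\rho_p(b-a)\}\,V_q(x(a)),\label{one}\\
w(b)&\le\mu_{p|q}^{-1}\exp\{\rho_p(b-a)\}\,w(a).\label{two}
\end{align}
Inequality (\ref{one}) follows from (\ref{flow}) and (\ref{jump}). For (\ref{two}), the only possible switch in $[a,b)$ is at $a$, and it contributes $\mu_{p|q}^{-1}$. At most one $T_e$ grows on $[a,b)$, and it has $m(e)=p$. The rest of $w$ thus grows at an exponential rate of at most $\gamma+\max_{m(e)=p}(\ln\mu_e)/\tau_e\le\rho_p$.

Multiplying (\ref{one}) by (\ref{two}) shows that $w(t)V_{\sigma(t^-)}(x(t))$ is nonincreasing. Now $w(t_0)=1$, and (\ref{adt}) gives $w(t)\ge\exp\{\gamma(t-t_0)\}/C$. With (\ref{bounds}), this is (\ref{est}). The two dwell time conditions say that $\gamma>0$ and $\gamma\ge0$, respectively.
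\end{IEEEproof}

\begin{rmk}
The proof in \cite{zheng} expands a product over the switching times, enumerates the sequences that have occurred, regroups the product, and carries a leftover first or last stay through the estimates. It is written out once for each notion and omitted in discrete time. Inequality (\ref{two}) replaces these steps in all four cases.
\end{rmk}

\begin{rmk}
The clock method \cite{lnt,myl} adds a state confined to a compact interval. One must then know that every ADT signal can be generated by this clock, and apply a Lyapunov theorem to the augmented system. That construction also handles inputs, which are absent here. The weight $w$ may be unbounded even when $\gamma=0$, but this is harmless because $w$ is bounded from above only at $t_0$, where it equals one.
\end{rmk}

\subsection{Dwell Times Equal to the Thresholds}

Paper \cite{zheng} asserts GUAS whenever $\tau_e\ge\tau_e^*$, but the exponent in its final estimate vanishes under equality. Call $e$ \emph{critical} if $\tau_e=\tau_e^*$, and regard $p|q$ as an arc from $q$ to $p$. Cycles of the switching graph were used for dwell time bounds in \cite{karabacak}. The next proof uses the standard device of reweighting arcs by a potential on the vertices.

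\begin{cor1}\label{acyclic}
Under the hypotheses of Theorem \ref{main}, suppose that $\tau_e\ge\tau_e^*$ for all $e$ and that the critical sequences contain no directed cycle. Then the system is GUAS over the admissible signals.
\end{cor1}

\begin{IEEEproof}
Number the modes so that $p>q$ for every critical $p|q$. Replace $V_p$ by $\theta^pV_p$, where $0<\theta<1$. Then (\ref{bounds})--(\ref{jump}) hold with $\theta^sk_1$ and $\theta^{p-q}\mu_{p|q}$ in place of $k_1$ and $\mu_{p|q}$. Every critical threshold strictly decreases. For $\theta$ close to $1$, the new factors still exceed $1$ and the other dwell time inequalities remain strict. Theorem \ref{main} now gives GUAS.
\end{IEEEproof}

In continuous time there is a converse. It adapts the familiar example of two stable spirals switched at the coordinate axes \cite{liberzon,dellarossa}.

\begin{thm}(Continuous-time Situation)\label{sharp}
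For either SBASDT or SBAPDT, let $\lambda_p>0$, $\mu_e>1$, $\tau_e\ge\tau_e^*$ and $N_{0e}\ge1$ be given, with
\begin{equation}\label{tri}
\mu_{p|j}\le\mu_{p|q}\,\mu_{q|j},\qquad p,q,j\in\mathcal S.
\end{equation}
If the critical sequences contain a directed cycle, then some linear switched system in $\mathbb R^s$ satisfies (\ref{bounds})--(\ref{jump}) and has a nonzero periodic solution under an admissible signal.
\end{thm}

\begin{IEEEproof}
Take $V_p(x)=\sum_j\mu_{p|j}x_j^2$. Then (\ref{bounds}) holds, and (\ref{tri}) gives $V_p\le\mu_{p|q}V_q$ everywhere. Fix a simple cycle of critical sequences, and let $u_1,\dots,u_s$ be the standard basis. We define $f_p(x)=A_px$, with $A_p=-\lambda_pI/2$ for $p$ outside the cycle.

Let $p$ lie on the cycle, with predecessor $q$. Exactly one sequence $e$ of the cycle has $m(e)=p$, and $\lambda_p\tau_e=\ln\mu_e$. Put
\begin{gather*}
J_p=\mu_{p|q}^{1/2}u_pu_q^T-\mu_{p|q}^{-1/2}u_qu_p^T,\\
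A_p=-\frac{\lambda_p}{2}I+\frac{\pi}{2\tau_e}J_p.
\end{gather*}
The flow of $J_p$ preserves $V_p$, so (\ref{flow}) holds with equality in every mode. Since $J_p^2u_q=-u_q$,
\[
\exp\{\tau_eA_p\}u_q=(\mu_{p|q}/\mu_e)^{1/2}u_p.
\]

Let $\sigma$ run around the cycle, staying in each mode for the corresponding time $\tau_e$. In one turn, $p|q$ and $e$ each range once over the sequences of the cycle, so the scalar factors multiply to $1$. The solution starting at $u_q$ in mode $p$ is therefore periodic.

Between consecutive occurrences of a sequence $e$ of the cycle lies a complete stay of length $\tau_e$ credited to $e$. Hence $T_e\ge(N_e-1)\tau_e$ on every interval. No other sequence occurs, so (\ref{adt}) holds.
\end{IEEEproof}

\begin{rmk}
In continuous time, with $N_{0e}\ge1$ and (\ref{tri}), Corollary \ref{acyclic} thus proves the assertion of \cite{zheng} for exactly those constants for which it is true. If $V_p\le\mu_{p|q}V_q$ holds everywhere for all pairs, then (\ref{tri}) can always be arranged: replace $\mu_{p|q}$ by the least product of factors along a path from $q$ to $p$. This raises no threshold.
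\end{rmk}

\subsection{Linear Switched Systems}

\begin{cor1}
Let $f_p(x)=A_px$. Suppose that matrices $P_p>0$ satisfy $P_p\le\mu_{p|q}P_q$ and
\[
A_p^TP_p+P_pA_p\le-\lambda_pP_p
\]
in continuous time, or $A_p^TP_pA_p\le(1-\lambda_p)P_p$ in discrete time. If $\tau_e\ge\tau_e^*$ for all $e$ and the critical sequences contain no directed cycle, then the system is GUES over the admissible signals.
\end{cor1}

\begin{IEEEproof}
Take $V_p(x)=x^TP_px$, rescaled as in Corollary \ref{acyclic} so that $\gamma>0$. Both $k_1(r)$ and $k_2(r)$ can be chosen as positive multiples of $r^2$. Then (\ref{est}) gives GUES with rate $\gamma/2$.
\end{IEEEproof}

For state feedback, apply the corollary to $A_p+B_pK_p$.

\section{NUMERICAL EXAMPLE}

One example refutes the equality case of all four theorems of \cite{zheng}. A similar boundary effect, with one unstable subsystem, appears in \cite[Remark 3.6]{kundu}. Let
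\[
J_1=\begin{bmatrix}0&2\\-1/2&0\end{bmatrix},\qquad
J_2=\begin{bmatrix}0&1/2\\-2&0\end{bmatrix},
\]
and let $V_1=x_1^2+4x_2^2$, $V_2=4x_1^2+x_2^2$ and $\mu_{1|2}=\mu_{2|1}=4$. In continuous time take $A_p=-(\ln2)I+(\pi/2)J_p$ and $\lambda_p=\ln4$. In discrete time take $A_p=J_p/2$ and $\lambda_p=3/4$.

In both cases (\ref{bounds})--(\ref{jump}) hold with $k_1(r)=r^2$, $k_2(r)=4r^2$ and $\rho_p=\ln4$, so every threshold equals $1$. For $\tau_e=\tau$ and $N_{0e}=1$, Theorem \ref{main} gives
\[
\|x(t)\|\le8\cdot2^{-(1-1/\tau)t}\|x(0)\|,
\]
which is exponential decay for every $\tau>1$.

For $\tau=1$, start in mode $1$ and switch at every positive integer. This signal is admissible for both SBASDT and SBAPDT. In either time domain, one unit of time in mode $p$ multiplies the state by $J_p/2$. At integer times the state therefore runs through
\[
(0,1)\to(1,0)\to(0,-1)\to(-1,0)\to(0,1)
\]
and does not converge to zero.

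\section{CONCLUSION}

A weight read from the dwell time inequality makes the active Lyapunov function nonincreasing. Under the hypotheses of \cite{zheng}, this proves GUAS for both sequence-based notions and both time domains when the dwell times exceed their thresholds. When equality is allowed, the system remains globally uniformly stable. It is GUAS if the critical sequences contain no cycle, and it can fail to be GUAS otherwise.

\end{document}
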